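# Covariate adjustment in randomized experiments with missing outcomes: a finite-sample guarantee under arbitrary missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Ding and Li showed that propensity score weighting never increases the asymptotic variance of the unadjusted estimator when outcomes are missing at random under a correct logistic model. They conjectured a similar result for general missingness models. We construct an adjustment whose guarantee holds in finite samples, for every estimator and every missingness mechanism. From $N$ units it selects two subsamples of size $n=N-k$, each exactly independent and identically distributed, whose covariate imbalances are nearly opposite. The average of an estimator over the two subsamples has the same bias as that estimator on $n$ units, and no larger risk under any convex loss. With $d$ covariates and $\sqrt{dN}\ll k\ll N$, the average also attains the gain of the best linear adjustment for imbalance. It recovers the gain of Zhao, Ding and Li under general missingness models, and can exceed that gain with a growing basis. We show that both the gain and the threshold $\sqrt{dN}$ are optimal among resampling rules that harm no estimator.

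## 1. Covariate adjustment with missing outcomes: a review and open questions

A covariate adjustment is easiest to justify when it cannot make the analysis worse. Consider an experiment with $N$ units. Unit $i$ has baseline covariates $x_i$, treatment $Z_i\in\{0,1\}$, potential outcomes $Y_i(1)$ and $Y_i(0)$, and outcome $Y_i=Y_i(Z_i)$. Let $R_i$ indicate that $Y_i$ is observed, and call $O_i=(x_i,Z_i,R_i,R_iY_i)$ the record of unit $i$. The target is $\tau=E\{Y_i(1)-Y_i(0)\}$. We assume the following throughout.

**Assumption 1.** The units are independent and identically distributed. The treatment $Z_i$ is Bernoulli with known probability $e\in(0,1)$ and is independent of $\{x_i,Y_i(1),Y_i(0)\}$.

Let $P$ be the law of a record. Write $\xi_i=Z_i-e$, $\sigma^2=e(1-e)$ and $\tilde Y_i=Y_i(1)/e+Y_i(0)/(1-e)$.

Zhao, Ding and Li (2023) studied three estimators that weight the observed outcomes by inverse estimated probabilities of observation: the unadjusted $\hat\tau_{\rm unadj}$, the regression-adjusted $\hat\tau_{\rm reg}$, and the propensity-score-weighted $\hat\tau_{\rm ps}$. Their Theorem 1 assumes missingness at random, a correct logistic missingness model, a fixed number of covariates, and regularity conditions. It shows that the estimators are asymptotically normal, with

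$$
v_{\rm ps}=v_{\rm unadj}-\sigma^2\operatorname{var}\{\operatorname{proj}(\tilde Y_i\mid 1,x_i)\},\tag{1}
$$

where proj denotes linear projection. In contrast, $v_{\rm reg}$ may exceed $v_{\rm unadj}$. They conjectured that similar results hold for general missingness models.

Related guarantees are also asymptotic. Zhang et al. (2008) improved general regular estimators by projecting out the covariate imbalance. Cao et al. (2009), Tan (2010) and Rotnitzky et al. (2012) built doubly robust estimators with efficiency guarantees under a correct missingness model. Liu et al. (2026) extended the guarantee for propensity score weighting to win measures, and Chen and Li (2026) obtained one for pairwise comparisons. With complete outcomes, adjustment can be exactly unbiased (Wu and Gagnon-Bartsch 2018) and can use many covariates (Lei and Ding 2021; Lu et al. 2025).

These results leave several questions open.

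1. Can the guarantee hold in finite samples, and for losses other than squared error?
2. Can it hold for every missing data method, including irregular and misspecified ones?
3. Can such an adjustment keep the full gain in (1), even with many covariates?
4. What does the stronger guarantee cost?

We answer the first three questions affirmatively and determine the cost. The benchmark must be the original estimator on $N-k$ units, where $k/N$ can vanish but $k/\sqrt{dN}$ must diverge. Table 1 summarizes the comparison. Section 2 gives the finite-sample theory, and Section 3 gives the asymptotic gain and its optimality. All proofs are in the Supplementary Material.

*Table 1. The guarantee for $\hat\tau_{\rm ps}$ and the guarantee in this paper.*

| | Zhao, Ding and Li | This paper |
|---|---|---|
| Missingness | at random, correct logistic model | arbitrary |
| Estimator adjusted | $\hat\tau_{\rm unadj}$ | any estimator |
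| Criterion for no harm | asymptotic variance | every convex loss, in finite samples |
| Benchmark sample size | $N$ | $N-k$, with $k=o(N)$ |
| Number of covariates for the full gain | fixed | $d=o(N)$ |

## 2. Covariate adjustment by antithetic subsampling

### 2.1. The estimator

Let $b(x)\in\mathbb R^d$ be the vector to adjust for, with first component 1. The usual choice is $b(x)=(1,x^{\rm T})^{\rm T}$. Let $\mathcal G$ be the linear span of its components. Fix $1\le n<N$ and let $k=N-n$. The imbalance of a function $g$ in a set $S$ of $n$ units is

$$
\Delta_g(S)=n^{-1}\sum_{i\in S}\xi_i\,g(x_i).
$$

Define

$$
\varepsilon=\min\Big\{1,\ \max\Big(\frac kN,\frac{dN}{k^2}\Big)^{1/4}\Big\},\qquad M=\varepsilon^{-1/2},\qquad \delta=\frac{k}{2N}.
$$

Thus $\varepsilon\to0$ exactly when $\sqrt{dN}\ll k\ll N$. Such a $k$ exists whenever $d=o(N)$.

Let $\Sigma=\sum_{i=1}^N b(x_i)b(x_i)^{\rm T}$ and $a_i=\Sigma^{-1/2}b(x_i)$, using the Moore–Penrose inverse if necessary. Then $|a_i|^2>0$ is the leverage of unit $i$. Let $u_i=a_i/|a_i|$. Call unit $i$ *active* if $M^2|a_i|\le\delta$. Set $\theta_i=M|a_i|$ for active units and $\theta_i=0$ otherwise, so that $M\theta_i\le\delta\le1/2$.

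Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and write $\bar y=y\,1(|y|<M)$. For $|t|\le1/(2M)$,

$$
F_t(y)=\Phi(y)+t\{\varphi(y)-\varphi(M)\}_+
$$

is a distribution function with positive density $\varphi(y)(1-t\bar y)$.

**Algorithm 1.** All auxiliary random draws are independent of each other and of the data.

1. Draw $W_0$ from the standard normal distribution on $\mathbb R^d$.
2. For $i=1,\ldots,N$, let $G_i=u_i^{\rm T}W_{i-1}$ and $t_i=\theta_i\xi_i$, and do the following.
   - Keep unit $i$ with probability $(1-\delta)(1-t_i\bar G_i)$. Let $I_i=1$ if it is kept and $I_i=0$ otherwise.
   - Let $G_i'=\Phi^{-1}\{F_{t_i}(G_i)\}$ if $I_i=1$, and $G_i'=G_i$ otherwise.
   - Draw $B_i\sim\text{Bernoulli}(\eta_i)$ with $\eta_i=\varepsilon\theta_i^2$. Let $G_i''$ be a fresh standard normal variable if $B_i=1$, and $G_i''=G_i'$ otherwise.
   - Let $W_i=W_{i-1}+(G_i''-G_i)u_i$.
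3. Let $\kappa$ be the index of the $k$th unit with $I_i=0$, and $\kappa=\infty$ if there is no such unit. Let $S_1$ consist of the first $n$ elements of $\{i:I_i=1\text{ or }i>\kappa\}$. Let $S_0=\{1,\ldots,n\}$.
4. For an estimator $T$ based on $n$ records, report

$$
\hat\tau_{\rm anti}=\tfrac12\{T(S_0)+T(S_1)\}.
$$

Here $T(S)$ means that the whole analysis, including any fit of a missingness model, is run on the records in $S$. The probabilities in step 2 lie in $[0,1]$, and the set in step 3 always has at least $n$ elements.

The selection uses no outcomes. The state $W_i$ tracks recent imbalance, and a unit that would add to it is slightly more likely to be dropped. The quantile transformation then makes the state independent of the retained data, so the selection leaves no trace in their distribution.

Several ingredients come from earlier work. Averaging negatively related copies is the antithetic method of Hammersley and Morton (1956). The use of Jensen's inequality for averages over subsamples appears in Hoeffding (1963). Hinkins et al. (1997) drew exact simple random subsamples from complex surveys. Dwivedi et al. (2019) reduced discrepancy by online thinning, and Liu, Sah and Sawhney (2022) balanced vectors by one-dimensional updates that preserve a Gaussian state. Independence of the state from past output is the mechanism in Burke's (1956) theorem and in posterior matching (Shayevitz and Feder 2011). To our knowledge, an exactly independent and identically distributed subsample that reverses the covariate imbalance is new.

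### 2.2. Finite-sample theory

Write $\|\cdot\|_p$ for the $L_p$ norm and $C$ for absolute constants. Theorem 1 gives the two properties of the selection.

**Theorem 1.** Under Assumption 1, for all $N>n\ge1$ and $d\ge1$:

(i) the records $(O_i)_{i\in S_1}$, listed in increasing order of $i$, are independent with common law $P$;

(ii) for every $g\in\mathcal G$,

$$
n\,E\{\Delta_g(S_0)+\Delta_g(S_1)\}^2\le C\varepsilon\,\|g(x_i)\|_4^2 .
$$

Theorem 2 is our main result. From now on, $T$ and $\Delta_g$ without an argument refer to $n$ independent records from $P$.

**Theorem 2.** Under Assumption 1, the following hold for all $N>n\ge1$, all $d\ge1$, and every estimator $T$.

(i) For every convex loss $L:\mathbb R\to[0,\infty)$,

$$
E\,L(\hat\tau_{\rm anti})\le E\,L(T).
$$

Moreover, $E(\hat\tau_{\rm anti})=E(T)$ whenever $T$ is integrable.

(ii) For every $c\in\mathbb R$, in particular $c=\tau$ and $c=E(T)$,

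$$
\sqrt n\,\|\hat\tau_{\rm anti}-c\|_2\le\inf_{g\in\mathcal G}\Big\{\sqrt n\,\|T-\Delta_g-c\|_2+C\varepsilon^{1/2}\|g(x_i)\|_4\Big\}.
$$

Part (i) alone would hold for any two fixed subsamples. The content of the theorem is that (i) and (ii) hold together. The adjustment never does harm, and it nearly matches an oracle that knows the best linear correction for imbalance.

Neither part assumes missingness at random, positivity, a correct model, or asymptotic linearity. In part (ii), the covariate distribution enters the remainder only through the fourth moment of the function $g$ used for comparison.

## 3. Efficiency gain under general missingness models

### 3.1. Asymptotic theory

We now compare the gain with (1). Fix $P$, and suppose that

$$
T=\tau^*+n^{-1}\sum_{i=1}^n\psi(O_i)+o_P(n^{-1/2}),\qquad E\psi=0,\quad v=E\psi^2<\infty.\tag{2}
$$

The limit $\tau^*$ need not equal $\tau$. Define

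$$
\gamma(x)=E(\psi\mid x_i=x,Z_i=1)-E(\psi\mid x_i=x,Z_i=0).\tag{3}
$$

**Theorem 3.** Suppose that Assumption 1 and (2) hold and that $\varepsilon\to0$. Then $\sqrt N(\hat\tau_{\rm anti}-\tau^*)\to\mathcal N(0,v_{\rm anti})$ in distribution in each of the following cases.

(i) If $b$ is fixed and $E(bb^{\rm T})$ is finite and nonsingular, then $v_{\rm anti}=v-\sigma^2E\{\operatorname{proj}(\gamma\mid b)^2\}$.

(ii) If $d\to\infty$ and $b$ lists the first $d$ terms of a fixed sequence whose span is dense in the square-integrable functions of $x_i$, then $v_{\rm anti}=v-\sigma^2E(\gamma^2)$.

The constant function and the indicators of dyadic cubes satisfy the condition in (ii) for every covariate distribution. The two variances are the classical projection formulas (Zhang et al. 2008). Theorem 3 shows that they can be reached under the finite-sample guarantee, without knowing or estimating $\psi$.

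The difference in means with complete outcomes has influence function

$$
\psi_{\rm full}=\frac{Z_i}{e}\{Y_i-EY_i(1)\}-\frac{1-Z_i}{1-e}\{Y_i-EY_i(0)\}.
$$

**Corollary 1.** Suppose in addition that the potential outcomes have finite variances and that

$$
E(\psi-\psi_{\rm full}\mid x_i,Z_i)=0.\tag{4}
$$

Then $v_{\rm anti}=v-\sigma^2\operatorname{var}\{\operatorname{proj}(\tilde Y_i\mid1,x_i)\}$ in case (i) with $b=(1,x^{\rm T})^{\rm T}$. In case (ii), $v_{\rm anti}=v-\sigma^2\operatorname{var}\{E(\tilde Y_i\mid x_i)\}$.

Suppose that outcomes are missing at random with observation probability $p_i=p(x_i,Z_i)$. If $p_i$ is estimated by maximum likelihood in a correct regular parametric model, with any link, then $\hat\tau_{\rm unadj}$ has an influence function of the form

$$
\psi=(R_i/p_i)\psi_{\rm full}-c(x_i,Z_i)(R_i-p_i).
$$

This satisfies (4). In the logistic setting, case (i) therefore gives exactly $v_{\rm ps}$. Case (ii) gives a strictly smaller variance unless $E(\tilde Y_i\mid x_i)$ is linear.

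Shape constraints or model selection can invalidate (2). The gain in (1) then still holds on average over arbitrarily small neighborhoods of the covariate distribution. Let $P_\alpha$ tilt the law of $x_i$ by a factor proportional to $\exp(\alpha^{\rm T}x_i)$, leaving all conditional laws given $x_i$ unchanged. In particular, the missingness mechanism is unchanged.

**Proposition 1.** Suppose that Assumption 1 holds, $x_i$ is bounded with fixed dimension and nonsingular covariance, and the potential outcomes have finite variances. Let $b=(1,x^{\rm T})^{\rm T}$ and $\varepsilon\to0$. Let $T=T_1-T_0$, where $T_z$ uses only the assignments and the records in arm $z$. Suppose that $nE_\alpha\{T_z-E_\alpha Y_i(z)\}^2$ is bounded over $n$, $z$, and $\alpha$ in an open set $\Theta$. Then, for every continuously differentiable density $\pi$ with compact support in $\Theta$,

$$
\liminf_{N\to\infty}\int n\{\operatorname{var}_\alpha(T)-\operatorname{var}_\alpha(\hat\tau_{\rm anti})\}\,\pi(\alpha)\,d\alpha\ \ge\ \int\sigma^2\operatorname{var}_\alpha\{\operatorname{proj}_\alpha(\tilde Y_i\mid1,x_i)\}\,\pi(\alpha)\,d\alpha .
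$$

Corollary 1 and Proposition 1 give the conjectured extension of the gain in (1), with $\hat\tau_{\rm anti}$ in place of $\hat\tau_{\rm ps}$.

### 3.2. Optimality of the gain and of its cost

A *resampling rule* $K$ is a Markov kernel that maps $N$ records $\mathcal D$ to $n$ records $\mathcal D'$. It may use the outcomes, repeat records, or create new ones. It adjusts $T$ to $KT=E\{T(\mathcal D')\mid\mathcal D\}$.

Call $K$ *harmless* if $E(KT-\tau)^2\le E(T-\tau)^2$ for every bounded $T$ and every distribution satisfying Assumption 1. The rule that returns $S_0$ or $S_1$ with equal probability has $KT=E(\hat\tau_{\rm anti}\mid\mathcal D)$. By Jensen's inequality it inherits Theorem 2, so it is harmless.

**Theorem 4.** Let $K$ be harmless.

(i) If $T$ is the sample mean of a bounded function $\psi(O_i)$ and $\gamma$ is given by (3), then

$$
N\operatorname{var}(KT)\ge\operatorname{var}(\psi)-\sigma^2E(\gamma^2).
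$$

(ii) Let $b=(1,x^{\rm T})^{\rm T}\in\mathbb R^d$, $k=o(N)$ and $k=O(\sqrt{dN})$. For any sequence of harmless rules, there are distributions with fully observed binary outcomes, and functions $h\in\mathcal G$ with $|h(x_i)|=1$, such that the unbiased estimator $T=n^{-1}\sum_{i=1}^n\xi_i\{Y_i/\sigma^2+h(x_i)\}$ satisfies

$$
\liminf_{N\to\infty}\ n\Big\{\operatorname{var}(KT)-\min_{g\in\mathcal G}\operatorname{var}(T-\Delta_g)\Big\}>0 .
$$

The minimizing $g$ is bounded uniformly in $N$.

Part (i) shows that no harmless rule can improve on the gain in Theorem 3(ii) for sample means. Part (ii) and Theorem 2(ii) together identify the cost, with no logarithmic gap. When $k=o(N)$, a harmless rule can match all uniformly bounded linear corrections to first order **if and only if $k/\sqrt{dN}\to\infty$**.

## 4. An example with a misspecified missingness model

Propensity score weighting itself does not keep its guarantee under misspecification. Let $e=1/2$. Let $x_i$ equal $-1$, $0$ and $1$ with probabilities $1/4$, $1/2$ and $1/4$, and let $Y_i(1)=Y_i(0)=x_i$. In both arms, observe the outcome with probability $q\in(1/2,1)$ if $x_i\ne0$ and with probability $1-q$ otherwise. Fit the logistic regression of $R_i$ on $(1,x_i,Z_i,Z_ix_i)$, the default working model of Zhao, Ding and Li.

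**Proposition 2.** Let $T=\hat\tau_{\rm unadj}$, $b=(1,x)^{\rm T}$ and $\varepsilon\to0$. Then $\hat\tau_{\rm unadj}$, $\hat\tau_{\rm ps}$ and $\hat\tau_{\rm anti}$ are consistent and asymptotically normal, with

$$
v_{\rm unadj}=8q(1-q),\qquad v_{\rm ps}=8q(2q-1)^2,\qquad v_{\rm anti}=8q(1-q)(2q-1)^2 .
$$

At $q=0.9$, these variances are $0.72$, $4.61$ and $0.46$. The ratio $v_{\rm ps}/v_{\rm unadj}$ diverges as $q\to1$.

## 5. Further discussion

Algorithm 1 preserves the expectation of $T$. It cannot remove bias caused by a wrong missingness model, but it adds none. Applied to $\hat\tau_{\rm reg}$, it retains double robustness, because both subsamples have the original law. Partially observed covariates can be included in $b$ by the missingness indicator method, provided that they and their missingness indicators are independent of treatment.

In case (i) of Theorem 3, suppose that $N^{-1}\sum_i\{\hat\psi_i-\psi(O_i)\}^2=o_P(1)$. The residual mean square from regressing $\hat\psi_i$ on $\xi_ib(x_i)$ is then consistent for $v_{\rm anti}$, which gives Wald intervals. To reduce dependence on the auxiliary draws, one can average $\hat\tau_{\rm anti}$ over repeated runs with random orderings of the units. Theorem 2 holds for this average by convexity.

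The method uses Bernoulli assignment with known $e$. We have not optimized the constants or the exponent in $\varepsilon$, and have not studied the size of the gain in small experiments. Theorem 2(i) holds at every sample size regardless.

## References

Burke, P. J. (1956). The output of a queuing system. *Operations Research* 4.

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika* 96.

Chen, X. and Li, F. (2026). Design-based theory for covariate adjustment in generalized pairwise comparisons. arXiv:2602.18383.

Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probability Theory and Related Fields* 174.

Hammersley, J. M. and Morton, K. W. (1956). A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society* 52.

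Hinkins, S., Oh, H. L. and Scheuren, F. (1997). Inverse sampling design algorithms. *Survey Methodology* 23.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Liu, Y., Barnhart, H., O'Brien, S., Lokhnygina, Y. and Matsouaka, R. A. (2026). Estimation and inference for win measures with multiple ordinal endpoints subject to missingness. arXiv:2605.27085.

Liu, Y. P., Sah, A. and Sawhney, M. (2022). A Gaussian fixed point random walk. *Innovations in Theoretical Computer Science*.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Annals of Statistics* 53.

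Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.

Rotnitzky, A., Lei, Q., Sued, M. and Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. *Biometrika* 99.

Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory* 57.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika* 97.

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42.

Zhang, M., Tsiatis, A. A. and Davidian, M. (2008). Improving efficiency of inferences in randomized clinical trials using auxiliary covariates. *Biometrics* 64.

Zhao, A., Ding, P. and Li, F. (2023). Covariate adjustment in randomized experiments with missing outcomes and covariates. arXiv:2311.10877.

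---

# Supplementary Material

Section S1 establishes three lemmas about step 2 of Algorithm 1. Section S2 proves Theorems 1 and 2. Section S3 proves Theorem 3. Section S4 proves the remaining results.

Let $\mathcal A$ be the set of active units. When $\varepsilon<1/2$, we have

$$
\delta\le k/N\le\varepsilon^4,\qquad 1/k\le\varepsilon^4,\qquad N\le2n,\qquad |\mathcal A^c|\le dM^4/\delta^2\le4\varepsilon^2N.\tag{S1}
$$

The last bound uses $\sum_i|a_i|^2\le d$.

## S1. Lemmas

Throughout this section we condition on $x_1,\ldots,x_N$. Let $V_i=(I_i,I_iZ_i)$ and $W_i^\perp=W_{i-1}-G_iu_i$, so that $W_i=W_i^\perp+G_i''u_i$.

**Lemma S1.** For each $i$, the variables $V_1,\ldots,V_i,W_i$ are independent and $W_i$ is standard normal. Moreover, $\Pr(I_i=0)=\delta$ and $\Pr(Z_i=1\mid I_i=1)=e$.

*Proof.* We use induction, starting from the standard normal $W_0$. If the claim holds at $i-1$, then $G_i$, $Z_i$, $W_i^\perp$ and $(V_1,\ldots,V_{i-1})$ are independent, and $G_i$ is standard normal. For $z\in\{0,1\}$ and $t=\theta_i(z-e)$,

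$$
\Pr(Z_i=z,\ I_i=1,\ G_i\le y)=\Pr(Z_i=z)(1-\delta)F_t(y).
$$

Hence $G_i'$ is standard normal given $V_i=(1,z)$. Since $E\xi_i=0$, we also have $\Pr(I_i=0\mid G_i)=\delta$. Hence $G_i'=G_i$ is standard normal given $I_i=0$.

Thus $V_i$ has the stated law, and $G_i'$ is standard normal and independent of $V_i$. The same holds for $G_i''$. The pair $(V_i,G_i'')$ is a function of $G_i$, $Z_i$ and fresh draws, so it is independent of $(W_i^\perp,V_1,\ldots,V_{i-1})$. This proves the claim at $i$. ∎

The next lemma uses a forward and backward martingale decomposition, in the spirit of Lyons and Zheng (1988).

**Lemma S2.** For $i\in\mathcal A$, let $X_i$ be a square-integrable function of $(G_i,Z_i,I_i,B_i,G_i'')$ with mean zero, and let $D_i=E(X_i\mid G_i)$. For any constants $c_i$,

$$
E\Big(\sum_{i\in\mathcal A}c_iX_i\Big)^2\le3\sum_{i\in\mathcal A}c_i^2\big(EX_i^2+2ED_i^2/\eta_i\big).
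$$

*Proof.* Write

$$
X_i=(X_i-D_i)-(B_i-\eta_i)D_i/\eta_i+B_iD_i/\eta_i .
$$

The three terms have second moments at most $EX_i^2$, $ED_i^2/\eta_i$ and $ED_i^2/\eta_i$. It suffices to show that each of the three sequences is orthogonal across $i$.

The first two terms have conditional mean zero given everything before step $i$, so they form martingale difference sequences.

For the third, note that on $\{B_i=1\}$ the state $W_i$ is built from $W_i^\perp$ and a fresh normal variable. Both are independent of $G_i$. Since $ED_i=0$, we get $E(B_iD_i\mid W_i)=0$. For $j>i$, the conditional mean of $B_jD_j$ given the first $i$ steps is a function of $W_i$ alone. Therefore $E(B_iD_iB_jD_j)=0$. ∎

**Lemma S3.** Let $\varepsilon<1/2$ and $i\in\mathcal A$. Each of the variables

$$
X_i^{+}=(1+I_i)\xi_i-2(G_i''-G_i)/\theta_i,\qquad X_i^{-}=(1-I_i)\xi_i-(1-\delta)\sigma^2\theta_iG_i
$$

has mean zero, second moment at most $C\varepsilon$, and conditional mean given $G_i$ of $L_2$ norm at most $C\varepsilon\theta_i$. Consequently, for any constants $c_i$,

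$$
E\Big(\sum_{i\in\mathcal A}c_iX_i^{\pm}\Big)^2\le C\varepsilon\sum_{i\in\mathcal A}c_i^2.\tag{S2}
$$

*Proof.* We drop the index $i$. The means are zero by Lemma S1. By step 2 of the algorithm,

$$
E(I\xi\mid G)=-(1-\delta)\sigma^2\theta\bar G.\tag{S3}
$$

**Expand the quantile transformation.** Let $s(y)=\{1-\varphi(M)/\varphi(y)\}_+$. Fix $|y|<M$, and let $\Gamma(t)=\Phi^{-1}\{F_t(y)\}$ for $|t|\le1/(2M)$. Since $F_t(\pm M)=\Phi(\pm M)$, we have $|\Gamma|<M$. Differentiation in $t$ gives

$$
\Gamma'=\varphi(y)s(y)/\varphi(\Gamma)>0,\qquad \Gamma''=\Gamma\,\Gamma'^2,\qquad \Gamma'''=(1+2\Gamma^2)\Gamma'^3 .
$$

Thus $(1/\Gamma')'=-\Gamma$ and $1/\Gamma'(0)=1/s(y)\ge1$, which imply $\Gamma'\le2$. Taylor's theorem yields

$$
\Gamma(t)-y=ts(y)+O(Mt^2),\qquad \Gamma(t)-y=ts(y)+\tfrac12t^2\bar y\,s(y)^2+O(M^2|t|^3),\tag{S4}
$$

with absolute constants. Both expansions also hold for $|y|\ge M$, where $\Gamma(t)=y$ and $s(y)=0$. Writing $s=s(G)\in[0,1]$, we have

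$$
E(1-s)=\int\min\{\varphi(y),\varphi(M)\}\,dy\le CM^{-6}=C\varepsilon^3.\tag{S5}
$$

**Bound $X^+$.** Write $X^+=H-2(G''-G')/\theta$, where $H=(1+I)\xi-2(G'-G)/\theta$.

If $I=0$, then $H=\xi$. If $I=1$, then $H=2\xi(1-s)+O(M\theta)$ by (S4). Hence $EH^2\le C(\delta+\varepsilon^3+\delta^2)\le C\varepsilon$.

Multiply the second expansion in (S4) by the probability of keeping the unit, and average over $\xi$. This gives

$$
E(G'-G\mid G)=(1-\delta)\sigma^2\theta^2\bar G\,(s^2/2-s)+O(M^2\theta^3).
$$

Together with (S3), it follows that

$$
E(H\mid G)=-(1-\delta)\sigma^2\theta\bar G\,(1-s)^2+O(M^2\theta^2).
$$

By (S5), $\|\bar G(1-s)^2\|_2\le CM\varepsilon^{3/2}=C\varepsilon$. Also $M^2\theta\le M\delta\le\varepsilon$. Hence $\|E(H\mid G)\|_2\le C\varepsilon\theta$.

The remaining term $2(G''-G')/\theta$ has second moment $8\eta/\theta^2=8\varepsilon$. Its conditional mean is $-2\varepsilon\theta E(G'\mid G)$, whose $L_2$ norm is at most $2\varepsilon\theta$.

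**Bound $X^-$.** Its second moment is at most $2\delta+2\theta^2\le C\varepsilon$. By (S3), its conditional mean is $-(1-\delta)\sigma^2\theta G\,1(|G|\ge M)$. This has $L_2$ norm at most $C\theta M^{-2}=C\varepsilon\theta$.

Finally, (S2) follows from Lemma S2 and $\eta=\varepsilon\theta^2$. ∎

## S2. Proofs of Theorems 1 and 2

### S2.1. Proof of Theorem 1(i)

By Lemma S1, the indicators $I_1,\ldots,I_N$, and hence $(S_1,\kappa)$, are independent of the covariates.

Condition on the covariates and on a value of $(I_1,\ldots,I_j)$ for which $\min(\kappa,N)=j$. This value determines $S_1$ and $\kappa$. By Lemma S1, the assignments of the kept units among the first $j$ are independent Bernoulli$(e)$ variables. The assignments $Z_{j+1},\ldots,Z_N$ are independent of the first $j$ steps. Thus $(Z_i)_{i\in S_1}$ are independent Bernoulli$(e)$ variables given the covariates, $S_1$ and $\kappa$.

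It follows that $(x_i,Z_i)_{i\in S_1}$ is an independent sample with the original law. Given all the pairs $(x_i,Z_i)$, the set $S_1$ is independent of the remaining components of the records. Those components therefore keep their original conditional laws. ∎

### S2.2. Proof of Theorem 1(ii)

If $\varepsilon\ge1/2$, the bound follows from part (i), because its left side is at most $4\sigma^2Eg^2$. Assume $\varepsilon<1/2$.

**Remove the stopping rule.** We claim that, for every square-integrable $h$, with $h_i=h(x_i)$,

$$
E\Big\{n\Delta_h(S_0)-\sum_{i=1}^N\xi_ih_i\Big\}^2+E\Big\{n\Delta_h(S_1)-\sum_{i=1}^NI_i\xi_ih_i\Big\}^2\le C\varepsilon^4N\,Eh^2.\tag{S6}
$$

The first term equals $k\sigma^2Eh^2$.

On $\{\kappa=\infty\}$, the second difference is, up to sign, a sum over at most $k$ kept units determined by $I_1,\ldots,I_N$. By Lemma S1 it contributes at most $k\sigma^2Eh^2$.

On $\{\kappa<\infty\}$, each of the two sums in that difference has conditional second moment at most $N\sigma^2Eh^2$, by Lemma S1 and Section S2.1. The number of units with $I_i=0$ is binomial with mean $k/2$, so Chebyshev's inequality gives $\Pr(\kappa<\infty)\le2/k$. Now (S6) follows from (S1).

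**Telescope the state.** Let $g=c^{\rm T}b$, $g_i=g(x_i)$ and $\nu=\Sigma^{1/2}c$. Then $g_i=\nu^{\rm T}a_i$ and $|\nu|^2=\sum_ig_i^2$. For active units,

$$
g_i(G_i''-G_i)/\theta_i=\nu^{\rm T}(W_i-W_{i-1})/M .
$$

Inactive units do not move the state. Therefore

$$
\sum_{i=1}^N(1+I_i)\xi_ig_i=\sum_{i\in\mathcal A}g_iX_i^++\frac2M\nu^{\rm T}(W_N-W_0)+\sum_{i\notin\mathcal A}(1+I_i)\xi_ig_i .
$$

Condition on the covariates. The first term has second moment at most $C\varepsilon\sum_ig_i^2$, by (S2). The second has second moment at most $16\varepsilon\sum_ig_i^2$, because $W_0$ and $W_N$ are standard normal. The third has second moment at most $\sum_{i\notin\mathcal A}g_i^2$, because each of the sequences $(\xi_i)$ and $(I_i\xi_i)$ is independent with mean zero and variance at most $1/4$. With (S6), we obtain

$$
n^2E\{\Delta_g(S_0)+\Delta_g(S_1)\}^2\le C\varepsilon N\,Eg^2+C\,E\sum_{i\notin\mathcal A}g_i^2.\tag{S7}
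$$

By (S1) and the Cauchy–Schwarz inequality, the last expectation is at most $2\varepsilon N\|g\|_4^2$. This proves the result. ∎

### S2.3. Proof of Theorem 2

By Theorem 1(i), both $T(S_0)$ and $T(S_1)$ have the law of $T$. Convexity and linearity give part (i).

For part (ii), write

$$
\hat\tau_{\rm anti}-c=\frac12\sum_{j=0}^1\{T(S_j)-\Delta_g(S_j)-c\}+\frac12\{\Delta_g(S_0)+\Delta_g(S_1)\}.
$$

Each summand in the first term has the law of $T-\Delta_g-c$. Minkowski's inequality and Theorem 1(ii) complete the proof. ∎

## S3. Proof of Theorem 3

For a fixed integrable $f\ge0$ and any $\lambda>0$, (S1) gives

$$
E\sum_{i\notin\mathcal A}f(x_i)\le4\varepsilon^2N\lambda+NE\{f\,1(f>\lambda)\}.
$$

Letting $N\to\infty$ and then $\lambda\to\infty$ shows that

$$
E\sum_{i\notin\mathcal A}f(x_i)=o(N).\tag{S8}
$$

By (S7), every fixed square-integrable $g$ that belongs to $\mathcal G$ for large $N$ therefore satisfies

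$$
\sqrt n\,\|\Delta_g(S_0)+\Delta_g(S_1)\|_2\to0.\tag{S9}
$$

Let $g^*=\operatorname{proj}(\gamma\mid b)$ in case (i) and $g^*=\gamma$ in case (ii). Let $r=\gamma-g^*$, and decompose

$$
\psi=\psi^\circ+\xi g^*+\xi r .
$$

By (3), $E(\psi^\circ\mid x,Z)=E(\psi\mid x)$. By Theorem 1(i), expansion (2) holds on both subsamples. We treat the three components in turn.

**The component $\psi^\circ$ is preserved.** The sets $S_0$ and $S_1$ differ in at most $2k$ units, and $S_1$ is independent of the covariates. Hence the sums of $E(\psi\mid x_i)$ over the two sets differ by $O_P(\sqrt k)$.

Given the covariates, the assignments and $S_1$, the variables $\psi^\circ(O_i)-E(\psi\mid x_i)$ are independent with mean zero. Their variances are bounded by the integrable function $\max_z\operatorname{var}(\psi\mid x_i,Z_i=z)$ of $x_i$. Their sums over the two sets therefore also differ by $O_P(\sqrt k)=o_P(\sqrt n)$.

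**The component $\xi g^*$ cancels.** In case (i), this is (S9). In case (ii), take any finite linear combination $g$ of the basis functions. Theorem 1(i) and (S9) give

$$
\limsup\sqrt n\,\|\Delta_\gamma(S_0)+\Delta_\gamma(S_1)\|_2\le2\sigma\|\gamma-g\|_2 .
$$

The right side can be made arbitrarily small.

**The component $\xi r$ is preserved.** Only case (i) needs proof. By (S6), it suffices to show that $\sum_{i=1}^N(1-I_i)\xi_ir(x_i)=o_P(\sqrt N)$.

Regress $r(x_i)$ on $b(x_i)$ over the active units. Let $\tilde r_i$ be the residual for $i\in\mathcal A$, and let $\tilde r_i=0$ otherwise. Since $E(br)=0$, the law of large numbers and (S8) show that the regression coefficient is $o_P(1)$. Hence $\sum_i\{r(x_i)-\tilde r_i\}^2=o_P(N)$ and $\sum_i\tilde r_i^2=O_P(N)$.

Given the covariates, each of $(\xi_i)$ and $(I_i\xi_i)$ is a bounded independent sequence with mean zero. We may thus replace $r(x_i)$ by $\tilde r_i$. By (S2) for $X_i^-$, it remains to bound

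$$
\sum_i\tilde r_i\theta_iG_i=\sum_iw_i^{\rm T}W_{i-1},\qquad w_i=M\tilde r_ia_i .
$$

The normal equations give $\sum_iw_i=0$. Also $\Lambda^2:=\sum_i|w_i|^2\le\delta^2\sum_i\tilde r_i^2=o_P(N)$.

Condition on the unordered collection of covariates. Their order is uniformly random, and $w_i$ is a fixed function of $x_i$. Let $\tilde w_i$ be the average of $w_i,\ldots,w_N$. This is the conditional mean of $w_i$ given $x_1,\ldots,x_{i-1}$ and the first $i-1$ steps. Thus $(w_i-\tilde w_i)^{\rm T}W_{i-1}$ is a martingale difference sequence. By Lemma S1, $W_{i-1}$ is standard normal and independent of all covariates. The sum of this sequence therefore has second moment at most $\Lambda^2$.

Sampling without replacement gives

$$
E(\tilde w_i^{\rm T}W_{i-1})^2=E|\tilde w_i|^2\le\frac{\Lambda^2}{N(N-i+1)} .
$$

By Minkowski's inequality, $\sum_i\tilde w_i^{\rm T}W_{i-1}$ has conditional $L_2$ norm at most $2\Lambda$. Hence $\sum_iw_i^{\rm T}W_{i-1}=o_P(\sqrt N)$.

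**Conclusion.** Combining the three components gives

$$
\hat\tau_{\rm anti}-\tau^*=n^{-1}\sum_{i=1}^n\{\psi(O_i)-\xi_ig^*(x_i)\}+o_P(n^{-1/2}).
$$

Since $E(\psi\xi g^*)=\sigma^2E(\gamma g^*)=\sigma^2E(g^{*2})$, the summand has variance $v-\sigma^2E(g^{*2})$. The central limit theorem and $n/N\to1$ complete the proof. ∎

## S4. Proofs of the remaining results

### S4.1. Proof of Corollary 1

Condition (4) gives $\gamma(x_i)=E(\tilde Y_i\mid x_i)-E\tilde Y_i$. Substitute this into Theorem 3. ∎

### S4.2. Proof of Proposition 1

Let $\dot x_i=x_i-E_\alpha x_i$. The score of $n$ records with respect to $\alpha$ is $\sum_i\dot x_i$. Given the assignments, $T_z$ is independent of the covariates in the other arm. Hence

$$
\nabla_\alpha E_\alpha T_z=E_\alpha\Big\{T_z\sum_i1(Z_i=z)\dot x_i\Big\},\qquad E_\alpha\Big\{T_z\sum_i1(Z_i\ne z)\dot x_i\Big\}=0 .
$$

Since $\xi_i=(1-e)Z_i-e(1-Z_i)$, it follows that

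$$
E_\alpha\Big(T\sum_i\xi_i\dot x_i\Big)=\nabla\beta_n(\alpha),\qquad \beta_n(\alpha)=(1-e)E_\alpha T_1+eE_\alpha T_0 .
$$

The mean squared error condition implies that $\beta_n(\alpha)\to\sigma^2E_\alpha\tilde Y_i$ uniformly on $\Theta$.

Let $c_\alpha=\operatorname{cov}_\alpha(x_i)^{-1}\operatorname{cov}_\alpha(x_i,\tilde Y_i)$, which is smooth in $\alpha$, and let $g_\alpha(x_i)=c_\alpha^{\rm T}\dot x_i$. Then

$$
n\{\operatorname{var}_\alpha(T)-\operatorname{var}_\alpha(T-\Delta_{g_\alpha})\}=2c_\alpha^{\rm T}\nabla\beta_n(\alpha)-\sigma^2E_\alpha g_\alpha^2 .
$$

Integrate by parts, pass to the limit, and integrate by parts again. Using $\nabla E_\alpha\tilde Y_i=\operatorname{cov}_\alpha(x_i,\tilde Y_i)$, we get

$$
\int\pi\,c_\alpha^{\rm T}\nabla\beta_n\,d\alpha=-\int\operatorname{div}(\pi c_\alpha)\,\beta_n\,d\alpha\ \to\ \int\pi\,\sigma^2E_\alpha g_\alpha^2\,d\alpha .
$$

On the support of $\pi$, both $g_\alpha$ and $n\operatorname{var}_\alpha(T-\Delta_{g_\alpha})$ are uniformly bounded. Theorem 2 therefore gives

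$$
n\operatorname{var}_\alpha(\hat\tau_{\rm anti})\le n\operatorname{var}_\alpha(T-\Delta_{g_\alpha})+o(1)
$$

uniformly on that support. The result follows because $E_\alpha g_\alpha^2=\operatorname{var}_\alpha\{\operatorname{proj}_\alpha(\tilde Y_i\mid1,x_i)\}$. ∎

### S4.3. Proof of Theorem 4

Apply harmlessness to $T+c$ and let $c\to\pm\infty$. This gives $E(KT)=E(T)$ for every bounded $T$. Hence

$$
\mathcal D\sim P^N\quad\text{implies}\quad\mathcal D'\sim P^n.\tag{S10}
$$

**Part (i).** Let $\psi^\circ=\psi-E\psi-\xi\gamma$. It is bounded, and $E(\psi^\circ\mid x,Z)$ depends only on $x$. For small $|\alpha|$, treatment therefore remains Bernoulli$(e)$ and independent of $x$ under the law $(1+\alpha\psi^\circ)\,dP$.

This law arises from an experiment satisfying Assumption 1. To see this, draw the two potential records independently given $x$, and set unobserved outcomes to zero. By (S10), $KT$ is unbiased for the mean of $\psi$ under this law.

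Differentiating at $\alpha=0$ gives

$$
\operatorname{cov}\Big\{KT,\sum_{i=1}^N\psi^\circ(O_i)\Big\}=E(\psi\psi^\circ)=E(\psi^{\circ2}).
$$

By the Cauchy–Schwarz inequality, $N\operatorname{var}(KT)\ge E(\psi^{\circ2})=\operatorname{var}(\psi)-\sigma^2E(\gamma^2)$.

**Part (ii).** Suppose that $k\le C_0\sqrt{dN}$, and let $m=\lceil k^2/(C_0^2N)\rceil$. Then $m\le d$, $m=o(N)$ and $k\le C_0\sqrt{mN}$.

Let $x_i$ take $m$ affinely independent values, called strata, with probabilities $q_1,\ldots,q_m$. Every function of the stratum agrees with a member of $\mathcal G$. Let $R_i=1$ and $Y_i\in\{0,1\}$. A record then falls into one of finitely many cells $(j,z,y)$. We set all summands below to zero outside these cells, so that the estimators are bounded.

*A harmless rule can only delete records.* Apply (S10) to a law with all cell probabilities positive. It shows that inputs in these cells produce outputs in these cells. It also gives

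$$
P^N(\mathcal D)\,K(\mathcal D,\mathcal D')\le P^n(\mathcal D')
$$

for all $\mathcal D$, $\mathcal D'$ and all laws of this form.

Fix a cell $(j,z,y)$ and let $\rho=\Pr(Y_i=y\mid\text{stratum }j,Z_i=z)$ tend to zero, while all other cell probabilities stay bounded away from zero. Each side of the inequality then has the order of a power of $\rho$, with exponent equal to the count of that cell. If $K(\mathcal D,\mathcal D')>0$, the count in $\mathcal D'$ is therefore at most the count in $\mathcal D$.

*The deletions are spread evenly across strata.* Now let $Y_i$ be Bernoulli$(1/2)$ and independent of $(x_i,Z_i)$. Let $N_j$ and $n_j$ be the sizes of stratum $j$ in $\mathcal D$ and $\mathcal D'$, and let $k_j=N_j-n_j$.

By (S10), $n_j$ is binomial$(n,q_j)$ for all $q$. The vector $(N_1,\ldots,N_m)$ is complete and sufficient for $q$, so $E(n_j\mid N_1,\ldots,N_m)=nN_j/N$. Hence $\operatorname{cov}(n_j,N_j)=nq_j(1-q_j)$, and

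$$
Ek_j=kq_j,\qquad\operatorname{var}(k_j)=kq_j(1-q_j).
$$

*Some imbalance remains.* Take $q_j=1/m$. Let $A_j$ and $A_j'$ be the sums of $\xi_i$ over stratum $j$ in $\mathcal D$ and $\mathcal D'$. Since $|A_j-A_j'|\le k_j$,

$$
|E(A_j'\mid\mathcal D)|+E(|k_j-k/m|\mid\mathcal D)\ge(|A_j|-k/m)_+ .
$$

Taking $L_2$ norms gives

$$
\sqrt{m/N}\,\|E(A_j'\mid\mathcal D)\|_2\ge\big\|(\sqrt{m/N}\,|A_j|-C_0)_+\big\|_2-\sqrt{k/N}.
$$

The right side is the same for every $j$. Since $N/m\to\infty$, the variable $\sqrt{m/N}A_j$ converges in distribution to $\mathcal N(0,\sigma^2)$. By Fatou's lemma, the right side has lower limit at least some $c_0>0$.

*Choose the estimator.* Let $T^0=n^{-1}\sum_i\xi_iY_i/\sigma^2$. Part (i) gives $\operatorname{var}(KT^0)\ge1/(4\sigma^2N)$. Let $h$ take the value $\omega_j\in\{-1,1\}$ on stratum $j$, and let $T=T^0+\Delta_h$. The average of $\operatorname{var}(KT)$ over all $2^m$ choices of signs is

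$$
\operatorname{var}(KT^0)+n^{-2}\sum_j\|E(A_j'\mid\mathcal D)\|_2^2\ \ge\ \frac1{4\sigma^2N}+\frac{N\{c_0^2-o(1)\}}{n^2}.
$$

Some choice of signs attains at least this value. For every choice, $\min_g\operatorname{var}(T-\Delta_g)=1/(4\sigma^2n)$, attained at the bounded function $g=h+1/(2\sigma^2)$. Since $n/N\to1$, the result follows. ∎

### S4.4. Proof of Proposition 2

The interacted model fits a logistic regression on $(1,x)$ separately in each arm. Since $E(R-1/2)=E\{x(R-1/2)\}=0$, the fitted probabilities converge to $1/2$. Both weighted arm means converge to $E(2Rx)=0$, so the estimators are consistent for $\tau=0$.

Near the population values, $\hat\tau_{\rm unadj}$ and $\hat\tau_{\rm ps}$ are smooth functions of finitely many cell frequencies, so the delta method applies.

Within an arm, the fitted slope has influence function $8x(R-1/2)$. The derivatives of the weighted mean with respect to the intercept and the slope are $0$ and $-E(Rx^2)=-q/2$. The weighted mean therefore has influence function

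$$
\chi=2Rx-2qx(2R-1),
$$

and $\hat\tau_{\rm unadj}$ has influence function $4\xi\chi$. Since $E\chi^2=2q(1-q)$, we get $v_{\rm unadj}=8q(1-q)$.

The fitted propensity score slope has influence function $8x\xi$. The derivatives of $\hat\tau_{\rm ps}$ with respect to the propensity score intercept and slope are $0$ and $-q$. Hence $\hat\tau_{\rm ps}$ has influence function

$$
4\xi\chi-8q\xi x=8(1-2q)\xi Rx,
$$

whose variance is $8q(2q-1)^2$.

Finally, $\gamma(x)=4E(\chi\mid x)=16q(1-q)x$. Theorem 3(i) gives

$$
v_{\rm anti}=8q(1-q)-32q^2(1-q)^2=8q(1-q)(2q-1)^2 .\qquad∎
$$
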